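# MINIMAX ESTIMATION OF THE JUMP SIZE DENSITY IN A MIXED COMPOUND POISSON PROCESS AT EVERY OBSERVATION TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of $Y(\Delta)=\sum_{i=1}^{N(\Lambda\Delta)}\xi_i$, where $N$ is a standard Poisson process, $\Lambda$ is exponential with unknown mean $\mu$ and the jumps $\xi_i$ have density $f$. We build an estimator of $f$ and prove an oracle inequality for its $\mathbb L^2$-risk, with numerical constants, for all $n$, all $\theta=\mu\Delta>0$ and all $f\in\mathbb L^2(\mathbb R)$. It contains the inequality of Comte, Duval, Genon-Catalot and Kappus up to constants, and improves on it by a power of $n$ when $\theta$ is large. A matching lower bound gives the minimax risk on Sobolev balls of regularity $\alpha$ for every $(n,\theta)$, with no logarithmic gap. For $n^{4\alpha/(18\alpha+5)}\le\theta\le n^{2/3}$ this risk has the order $(\theta^{3/2}/n)^{10\alpha/(12\alpha+5)}$. Uniformly consistent estimation is possible if and only if $n\theta\to\infty$ and $\theta=o(n^{2/3})$, whereas their Fourier inversion estimator fails as soon as $\theta/\sqrt n\to\infty$.

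**Keywords.** Adaptive estimation. Decompounding. Minimax rates. Minimum distance. Mixed compound Poisson process.

**AMS Classification.** 62G07, 62C20, 62M09.

## 1. INTRODUCTION

Let $N$ be a Poisson process with unit intensity, $\Lambda$ a positive random variable and $(\xi_i)$ an *i.i.d.* sequence with density $f$, the three being independent. The mixed compound Poisson process
$$Y(t)=\sum_{i=1}^{N(\Lambda t)}\xi_i$$
describes, for example, the accumulated claims of a policy holder whose accident rate is random (Grandell (1997)). We want to recover $f$ from $n$ independent copies $Y_1,\dots,Y_n$ of $Y(\Delta)$. Throughout, $\Lambda$ is exponential with unknown mean $\mu$. Besides $f$, the law of the data then depends only on $\theta=\mu\Delta$, the mean number of jumps per observation. We set
$$p=\mathbb P(Y_1=0)=\frac1{1+\theta},\qquad q=1-p .$$

For a deterministic intensity, this is the decompounding problem of Buchmann and Grübel (2003). Density estimators are studied by van Es *et al.* (2007), and adaptive minimax rates for small or bounded $\Delta$ are given by Coca (2018). Duval and Kappus (2019) let $\Delta$ grow logarithmically, and Duval (2014) shows that consistent estimation can be impossible when it grows polynomially. Geometric sums are treated by Hansen and Pitts (2006), and general random sums by Bøgsted and Pitts (2010) and Belomestny *et al.* (2024). The last paper gives pointwise minimax rates when the law of the number of terms is fixed and known.

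The closest work is Comte *et al.* (2015), who introduced the problem considered here. They solve for the Fourier transform of $f$ in terms of the characteristic function $\phi$ of $Y_1$, plug in empirical quantities, and select a cut off by penalization. Their main result (Theorem 2.1 of that paper) assumes that $\mu$ lies in a compact subset of $(0,\infty)$ and bounds the risk by
$$c\inf_{m\in\{1,\dots,n\Delta\}}\Big\{\|f-f_m\|^2+\frac{\kappa}{2\pi nq}\int_{-\pi m}^{\pi m}\frac{du}{|\phi(u)|^2}\Big\}+\frac{c'}{n\Delta},\tag{1}$$
where $f_m$ is the restriction of $f$ to the frequencies $[-\pi m,\pi m]$. The variance term has the order $m/(nqp^2)$, that is $m\theta^2/n$ for large $\theta$. No lower bound is given. To our knowledge, the optimal dependence on $\theta$ has not been determined since.

In Section 2, we define an estimator for which this variance term is replaced by
$$\mathbb V(m,B)=\min\Big\{\frac{m}{nqp^{2}},\ B^{1/6}\Big(\frac{m}{nqp^{3/2}}\Big)^{5/6}\Big\},\qquad B=\max(1,\|f\|^2)\tag{2}$$
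(Theorem 2.1). We make no assumption on $\mu$, on $\Delta$ or on the tails of $f$. In Section 3, we prove that the resulting rate on Sobolev balls is minimax for all $n$ and $\theta$ (Theorem 3.1). We also show that the estimator of Comte *et al.* (2015) is inconsistent, whatever its cut off, when $\theta/\sqrt n\to\infty$ (Proposition 3.1). Section 4 holds the proofs, and the Appendix states the published results that they use.

Two facts are behind the gain. First, the inverse of geometric compounding acts on differences as a convolution with a measure of bounded total variation, so it can be controlled in space rather than frequency by frequency. Second, a random walk cannot visit very often the sets that carry its own step density.

Several tools are borrowed. Minimum distance fitting was used for Lévy processes by Neumann and Reiss (2009), and our criterion compares resolution levels in the manner of Goldenshluger and Lepski (2011). Adding up level sets of a characteristic function is an idea of Halász (1977). We combine it with the reduction modulo the diameter of Ruzsa (1991) and with the density bound of Rogozin (1987).

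The contribution is theoretical. The estimator minimizes a criterion over an infinite-dimensional set; we offer no fast algorithm for it, and we do not optimize the constants.

## 2. SEMI-PARAMETRIC ESTIMATION FOR ARBITRARY $\theta$

**2.1. Notation.** We write $\|\cdot\|$ for the $\mathbb L^2(\mathbb R)$ norm, $t^*(u)=\int e^{iux}t(x)dx$ for the Fourier transform, $\star$ for convolution, $\delta_0$ for the Dirac mass at $0$ and $|A|$ for Lebesgue measure. Let $K_m(x)=\sin(\pi mx)/(\pi x)$ and $t_m=K_m\star t$, so that $t_m^*=t^*\mathbf 1_{[-\pi m,\pi m]}$. We have $\|K_m\|^2=\|K_m\|_\infty=m$, and $\|f_m\|^2\le m$ for any density $f$. Unless otherwise stated, $c,C$ are positive numerical constants whose values may change.

For $z\in(0,1)$ and a density $h$, define the density
$$g_{z,h}=z\sum_{k\ge1}(1-z)^{k-1}h^{\star k},\qquad g_{z,h}^*=\frac{zh^*}{1-(1-z)h^*}.\tag{3}$$
Since $\mathbb P(N(\Lambda\Delta)=k)=pq^k$, the law of $Y_1$ is $p\delta_0+q\,g(x)dx$ with $g=g_{p,f}$, and $\phi=p/(1-qf^*)$. Let $n_1$ be the number of nonzero observations, and
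$$\hat q=\frac{n_1}n,\qquad \hat p=1-\hat q,\qquad \hat n=n\hat p\hat q,\qquad \hat g_m(x)=\frac1{n_1}\sum_{j:Y_j\ne0}K_m(x-Y_j).$$
Given $n_1$, the nonzero observations are *i.i.d.* with density $g$.

**2.2. Definition of the estimator.** If $\hat n<1$, we set $\hat f=0$. Suppose from now on that $\hat n\ge1$. For $m,b>0$, let
$$\sigma=\frac m{n_1\hat p},\qquad \tau=\Big(\frac{b\sqrt{\hat p}}{\sigma}\Big)^{1/6},\qquad H=\frac1{\tau\sqrt{\hat p}},\qquad \ell(x)=\log_+\min\Big\{\frac{b^2x^2}{\tau^2},H\Big\},$$
where $\log_+y=\log\max(1,y)$. The empirical version of (2) is
$$\widehat{\mathbb V}(m,b)=\min\Big\{\frac m{n_1\hat p^2},\ b^{1/6}\Big(\frac m{n_1\hat p^{3/2}}\Big)^{5/6}\Big\}=b\,\tau^{-5}\min(H,1).\tag{4}$$
We measure the fit of a pair $(z,h)$ by the part of its residual that exceeds a local noise level:
$$Z=\frac{\hat g_m-K_m\star g_{z,h}}{\hat p},\qquad s=\frac{K_m^2\star g_{z,h}}{n_1\hat p^2},\qquad a=2\sqrt{\ell s}+4\ell\sigma,$$
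$$D_{m,b}(z,h)=\big\|(|Z|-5a)_+\big\| .$$

Let $\mathcal D=\{1,2,4,\dots\}$, and let $b(h)$ be the smallest element of $\mathcal D$ with $b(h)\ge\|h\|^2$. A *candidate* is a pair $(z,h)$ where $z\in(0,1)\cap[\hat p/2,2\hat p]$ and $h$ is a density with $b(h)\le\hat n^2$. For a candidate and a constant $\kappa$, define
$$\mathrm{pen}(h)=\min\Big\{b(h),\ \min_{m\in\mathcal D,\ b(h)\le m\le\hat n^2}\big(\|h-h_m\|^2+\widehat{\mathbb V}(m,b(h))\big)\Big\},$$
$$\Gamma(z,h)=\max_{m,b}\big(D^2_{m,b}(z,h)-\kappa\widehat{\mathbb V}(m,b)\big)_+ .$$
The maximum is over the $m,b\in\mathcal D$ such that $b(h)\le b\le m\le\hat n^2$ and $\tau\ge1$, and it is $0$ if there are none. The criterion is
$$\mathrm{crit}(z,h)=\Gamma(z,h)+\mathrm{pen}(h)+b(h)\,(z/\hat p-1)^2 .$$
Our estimator $\hat f$ is the second component of a candidate whose criterion is at most twice the infimum.

This choice can be made measurably. The infimum is positive. On each class $\{b(h)=b\}$, the criterion is continuous in $(z,h)$ when densities carry the $\mathbb L^1\cap\mathbb L^2$ norm, because $g_{z,h}$ varies continuously in $\mathbb L^1$, hence $Z$ and $\sqrt{\ell s}$ in $\mathbb L^2$. One can therefore take the first suitable element of a fixed list made of rational $z$ and a countable dense subset of each class.

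**2.3. Risk bound.** The first result is deterministic. It says that two pairs which both fit the data have close densities.

**Proposition 2.1.** *Let $m,b>0$ be such that $\tau\ge1$. For $i=1,2$, let $p_i\in(0,1)\cap[\hat p/2,2\hat p]$ and let $f_i$ be a density with $\|f_i\|^2\le b$. Then*
$$\|f_1-f_2\|^2\le C\,\widehat{\mathbb V}(m,b)+C\sum_{i=1}^2\Big\{\|f_i-f_{i,m}\|^2+D_{m,b}^2(p_i,f_i)+\|f_i\|^2\Big(\frac{p_i}{\hat p}-1\Big)^2\Big\}.$$

The second result says that the true pair fits the data. Whether it is a candidate depends on $n_1$ only.

**Proposition 2.2.** *There is a numerical constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$ and $(p,f)$ is a candidate, then $\mathbb E[\Gamma(p,f)\mid n_1]\le C\,\mathrm{pen}(f)$.*

Together they give the main result.

**Theorem 2.1.** *Let $\kappa\ge\kappa_0$. For all $n\ge1$, all $\theta>0$ and all densities $f\in\mathbb L^2(\mathbb R)$, with $B$ and $\mathbb V$ as in (2), we have $\mathbb E\|\hat f-f\|^2\le CB$ and*
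$$\mathbb E\|\hat f-f\|^2\le C\inf_{m\ge1}\Big\{\|f-f_m\|^2+\mathbb V(m,B)\Big\}+\frac{CB^2}{npq},\tag{5}$$
*where $C$ depends only on $\kappa$.*

**Remark 1.** Up to the constants, $\hat f$ also satisfies the bound (1). Indeed $1/|\phi|=|1-qf^*|/p$. If $m\ge\|f\|^2/2$, then (7) and Lemma 4.1(i) below show that $|1-qf^*|\ge c$ on half of $[-\pi m,\pi m]$. The variance term of (1) is then at least $cm/(nqp^2)$. If $1\le m<\|f\|^2/2$, the bias term is at least $B/2$, and the bound $CB$ applies. Finally, distinguishing $p\le B^{-2}$ and $p>B^{-2}$ gives $B^2/(npq)\le\max\{1/(nqp^2),B^6/(n\mu\Delta)\}$.

## 3. RATES OF CONVERGENCE

**3.1. The minimax risk.** For $\alpha,L>0$, let $\mathcal S(\alpha,L)$ be the set of densities such that $\int|f^*(u)|^2(1+u^2)^\alpha du\le L$. Define
$$R_\alpha(n,\theta)=\min\Big\{1,\ \Big(\frac{(1+\theta)^3}{n\theta}\Big)^{\frac{2\alpha}{2\alpha+1}},\ \Big(\frac{(1+\theta)^{5/2}}{n\theta}\Big)^{\frac{10\alpha}{12\alpha+5}}\Big\}.$$

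**Theorem 3.1.** *Let $\alpha,L>0$ and take $\kappa=\kappa_0$. There are constants $c,C>0$, depending only on $\alpha$ and $L$, such that for all $n\ge1$ and $\theta>0$,*
$$c\,R_\alpha(n,\theta)\le\inf_{\tilde f}\sup_{f\in\mathcal S(\alpha,L)}\mathbb E\|\tilde f-f\|^2\le\sup_{f\in\mathcal S(\alpha,L)}\mathbb E\|\hat f-f\|^2\le C\,R_\alpha(n,\theta).\tag{6}$$
*The infimum is over all estimators, including those that know $\theta$, $\alpha$ and $L$.*

Thus $\hat f$ adapts at no cost to $\alpha$, $L$ and $\mu$. The regimes are the following.

| Range of $\theta$ | Order of the minimax risk |
|---|---|
| $n^{-1}\le\theta\le1$ | $(n\theta)^{-2\alpha/(2\alpha+1)}$ |
| $1\le\theta\le n^{4\alpha/(18\alpha+5)}$ | $(\theta^2/n)^{2\alpha/(2\alpha+1)}$ |
| $n^{4\alpha/(18\alpha+5)}\le\theta\le n^{2/3}$ | $(\theta^{3/2}/n)^{10\alpha/(12\alpha+5)}$ |
| $\theta\le n^{-1}$ or $\theta\ge n^{2/3}$ | $1$ |

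In particular, the minimax risk tends to $0$ if and only if $n\theta\to\infty$ and $\theta=o(n^{2/3})$. The rate given by (1) is optimal in the first two lines, but not in the third. For $\alpha=1$ and $\theta=n^{1/3}$, it is $n^{-2/9}$ instead of $n^{-5/17}$. For $\alpha=1$ and $\theta=n^{1/2}$, it does not tend to $0$, while the minimax rate is $n^{-5/34}$.

**Remark 2.** The exponent $5/6$ in (2) has an informal explanation. A centered walk with bounded variance spends a time of order $\sqrt\theta$ per unit length near the origin. Estimating $f$ at resolution $m$ on an interval of length $T\le\sqrt\theta$ then costs $Tm\theta^{3/2}/n$. But the variance stays bounded only if $f$ has height $O(T^{-3})$ at distance $T$, and neglecting such a tail costs $T^{-5}$. The two costs balance at $(m\theta^{3/2}/n)^{5/6}$.

**3.2. Comparison with Fourier inversion.** The loss in (1) for very large $\theta$ is due to the estimator and not only to its analysis. Let $\hat\phi$ be the empirical characteristic function of the $Y_j$ and fix $k>0$. The estimator $\check f_m$ of Comte *et al.* (2015) has Fourier transform
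$$\check f_m^*(u)=\frac{\hat\phi(u)-\hat p}{\hat q\,\hat\phi(u)}\ \mathbf 1\big\{|u|\le\pi m,\ |\hat\phi(u)|\ge k/\sqrt n,\ \hat q\ge k\sqrt{\Delta/n}\big\}.$$

**Proposition 3.1.** *For every density $f\in\mathbb L^2(\mathbb R)$ there is $c_f>0$ such that, if $\theta/\sqrt n\to\infty$, then $\mathbb P(\inf_{m>0}\|\check f_m-f\|^2\ge c_f)\to1$.*

By Theorem 2.1, $\hat f$ is consistent at every such $f$ as long as $n\theta\to\infty$ and $\theta=o(n^{2/3})$.

## 4. PROOFS

We begin with three lemmas. In the first two, $p\in(0,1)$ and the density $f\in\mathbb L^2(\mathbb R)$ are arbitrary. We write
$$U=\frac{g_{p,f}}p=\sum_{k\ge1}q^{k-1}f^{\star k},\qquad W=\|U-f\|_\infty,\qquad M(x)=\int\min(y^2,x^2)f(y)\,dy,$$
and $\psi=1-\mathrm{Re}\,f^*$, $E_\delta=\{u:\psi(u)\le\delta\}$. Note that
$$|1-qf^*|\ge p+q\psi\ge\max\{p,\min(\psi,1)\}.\tag{7}$$

**Lemma 4.1.** (i) *$|E_\delta|\le C\|f\|^2\sqrt\delta$ for $0<\delta\le1/2$, and $W\le C\|f\|^2/\sqrt p$.*

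(ii) *If $\|f\|\le1$, then $W\le C\{x+\log(1/p)+(pM(x))^{-1/2}\}$ for all $x\ge1$.*

*Proof.* By scaling, we may assume $\|f\|\le1$. Plancherel's identity gives $|E_{1/2}|\le4\|f^*\|^2\le8\pi$. Since $\psi(u)=\frac12\mathbb E|1-e^{iu\xi_1}|^2$, the function $\sqrt\psi$ is subadditive.

Fix $\delta\le1/2$. The set $E=E_\delta\cap[0,\infty)$ is compact, contains $0$, and has measure $\eta=|E_\delta|/2>0$. Let $\varrho=\max E\ge\eta$, let $jE$ be the $j$-fold sumset and let $k=\lfloor(2\delta)^{-1/2}\rfloor\ge(8\delta)^{-1/2}$. By subadditivity, $kE\subset E_{1/2}$.

By Lemma 5.1, the image of $jE$ in $\mathbb R/\varrho\mathbb Z$ has measure at least $\min(j\eta,\varrho)$. In each residue class that meets $jE$, adding $\varrho$ to the largest point of $jE$ gives a point of $(j+1)E\setminus jE$. As $jE\subset(j+1)E$, we get
$$8\pi\ge|kE|\ge\eta+\sum_{j=1}^{k-1}\min(j\eta,\varrho)\ge\frac k4\min(k\eta,\varrho).$$
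Hence $\eta\le C\delta$ or $\varrho\le C\sqrt\delta$. In both cases $|E_\delta|\le C\sqrt\delta$.

Suppose that $\varrho\le C\sqrt\delta$. For $y\ne0$ and $\vartheta\le1$, the set of $u\in[0,\varrho]$ such that $\mathrm{dist}(uy,2\pi\mathbb Z)\le\vartheta$ has measure at most $4\vartheta(\varrho+1/|y|)$. Take $\vartheta=\eta/(8\varrho+8/|y|)$. Then, on at least half of $E$,
$$1-\cos(uy)\ge c\vartheta^2\ge c\eta^2\min(y^2,1/\delta).$$
Integrating over $u\in E$ and against $f(y)dy$ gives $\delta\ge\eta^{-1}\int_E\psi\ge c\eta^2M(\delta^{-1/2})$. So in all cases
$$|E_\delta|\le C\delta+C\big(\delta/M(\delta^{-1/2})\big)^{1/2}.\tag{8}$$

Now $(U-f)^*=q(f^*)^2/(1-qf^*)$. By Fourier inversion and (7), treating $E_{1/2}$ and its complement separately,
$$W\le C+\int_{E_{1/2}}\frac{du}{\max(p,\psi(u))}\le C+\int_{\min(p,1/2)}^{1/2}\frac{|E_\delta|}{\delta^2}\,d\delta .$$
The bound $|E_\delta|\le C\sqrt\delta$ gives (i). For (ii), use this bound when $\delta\ge x^{-2}$. When $\delta<x^{-2}$, use (8) and $M(\delta^{-1/2})\ge M(x)$. $\square$

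**Lemma 4.2.** *If $0<|A|<\infty$ and $f\ge\epsilon\mathbf 1_A/|A|$ with $\epsilon>0$, then $\sup_y\int_{A+y}U\le C/\sqrt{p\epsilon}$.*

*Proof.* Write $f$ as a mixture in which the uniform law on $A$ has weight $\epsilon$. Among $k$ jumps, the number $J$ drawn from this component is binomial $(k,\epsilon)$. Given $J\ge1$, Lemma 5.2 bounds the density of the sum by $C/(|A|\sqrt J)$. Since $\mathbb E(J+1)^{-1}\le1/(k\epsilon)$,
$$\int_{A+y}f^{\star k}\le C\,\mathbb E(J+1)^{-1/2}\le C(k\epsilon)^{-1/2}.$$
To conclude, note that $\sum_kq^{k-1}k^{-1/2}\le3p^{-1/2}$, by splitting the sum at $k=1/p$. $\square$

**Lemma 4.3.** *Let $Z$ be a sum of independent centered variables bounded in absolute value by $2\sigma$, with $\mathrm{Var}(Z)\le s$. Let $\ell\ge0$ and $a=2\sqrt{\ell s}+4\ell\sigma$. Then $\mathbb E(|Z|-a)_+^2\le2se^{-\ell}$.*

*Proof.* We may assume $\ell s>0$. For $0<\lambda\le1/(2\sigma)$, we have $\mathbb E\cosh(\lambda Z)\le e^{\lambda^2s}$. The identity $\cosh x-1=\frac12e^x(1-e^{-x})^2$ shows that $\cosh(x+y)-1\ge e^yx^2/2$ for $x,y\ge0$. Therefore
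$$\mathbb E(|Z|-a)_+^2\le2\lambda^{-2}e^{-\lambda a}(e^{\lambda^2s}-1)\le2s\,e^{\lambda^2s-\lambda a}.$$
For $\lambda=\min\{a/(2s),1/(2\sigma)\}$, the exponent is at most $-\min\{a^2/(4s),a/(4\sigma)\}\le-\ell$. $\square$

**4.1. Proof of Proposition 2.1.** Multiply the observations by $b$, and replace $f_i$ by $b^{-1}f_i(\cdot/b)$ and $(m,b)$ by $(m/b,1)$. This leaves $\tau$ and $H$ unchanged and divides both sides by $b$. So we assume $b=1$, and also $\|f_2\|\le\|f_1\|$ by symmetry.

An index $i$ refers to the pair $(p_i,f_i)$. Let $\mathcal E$ be the sum over $i$ in the statement. We call *remainder* any nonnegative function $r$ with $\|r\|^2\le C(\widehat{\mathbb V}(m,1)+\mathcal E)$.

*Step 1. Inversion.* By (3), $(\delta_0-q_if_i)\star g_i=p_if_i$. Hence
$$(\delta_0-q_1f_1)\star(\delta_0-q_2f_2)\star(g_1-g_2)=p_1(f_1-f_2)+(p_1-p_2)(f_2-f_1\star f_2).$$
Set $d=K_m\star(g_1-g_2)/\hat p$ and $\nu=(\delta_0+f_1)\star(\delta_0+f_2)$, a positive measure of mass $4$. Convolve the identity with $K_m$, divide by $p_1\ge\hat p/2$ and use $\|f_2-f_1\star f_2\|\le2\|f_2\|$. This gives
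$$|f_1-f_2|\le2\,\nu\star|d|+r_0\tag{9}$$
with a remainder $r_0$. Since $d=Z_2-Z_1$, we also have
$$|d|\le5a_1+5a_2+r,\tag{10}$$
where $r=\sum_i(|Z_i|-5a_i)_+$ is a remainder.

If $H\le1$, then $\ell=a_1=a_2=0$ and the result follows. From now on $H>1$. Then
$$\widehat{\mathbb V}(m,1)=\tau^{-5},\qquad\sigma=\sqrt{\hat p}\,\tau^{-6},\qquad H\le\hat p^{-1/2},\qquad\bar\sigma:=\sigma\log H\le\tau^{-6}.$$

*Step 2. The smaller of the two noise levels suffices.* Let
$$F(x)=\frac2\pi\,\frac{mx-\sin(mx)}{m^2x^3},\qquad F^*(u)=(1-|u|/m)_+^2 .$$
This density lies between two numerical multiples of the Cauchy density of scale $1/m$. Consequently $K_m^2\le CmF$ and $F\star F\le CF$. Moreover $F\star K_m=F$.

With $v_i=F\star U_i$ we have $s_i\le C\sigma v_i$, so (10) gives
$$|d|\le C\sqrt{\ell\sigma(v_1+v_2)}+C\bar\sigma+r.\tag{11}$$
On the other hand, $F\star d=(p_1v_1-p_2v_2)/\hat p$, so
$$v_1+v_2\le5\min(v_1,v_2)+2F\star|d| .$$
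For $\eta\in(0,1)$, (11) implies $|d|\le\eta(v_1+v_2)+C\bar\sigma/\eta+r$. Since $F\star v_i\le Cv_i$, a small numerical $\eta$ yields
$$v_1+v_2\le C\{\min(v_1,v_2)+\bar\sigma+F\star r\}.\tag{12}$$

Let $v=\min_iF\star(U_i-f_i)$, so that $\min(v_1,v_2)\le v+F\star(f_1+f_2)$. Insert (12) into (11). We have $\sqrt{\ell\sigma F\star r}\le\bar\sigma+F\star r$, and $\sqrt{\ell\sigma F\star(f_1+f_2)}$ has squared norm at most $2\bar\sigma$. Thus $|d|\le C\sqrt{\ell\sigma v}+C\bar\sigma+r_1$ with a remainder $r_1$.

Put $w=\nu\star\sqrt{\ell\sigma v}$. By (9) and $|f_1-f_2|\le\max(f_1,f_2)$,
$$|f_1-f_2|\le r_2+C\sum_{i}\{\min(f_i,w)+\min(f_i,\bar\sigma)\}$$
with a remainder $r_2$. As $\int\min(f_i,\bar\sigma)^2\le\bar\sigma$, it remains to prove that
$$\int\min(f_i^2,w^2)\le C\tau^{-5},\qquad i=1,2.\tag{13}$$

*Step 3. A bound at a fixed threshold.* We have $\ell(x+y)\le\log4+\ell(x)+\ell(y)$, and $\ell$ is even. The Cauchy–Schwarz inequality then gives
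$$w^2\le(\nu\star\ell)\,\omega\le C(I+\ell)\,\omega,\qquad\text{where }\ \omega=\sigma\,\nu\star v,\quad I=1+\int\ell\,(f_1+f_2).\tag{14}$$
Let $V=\sqrt{\hat p}\min(W_1,W_2)$. By Lemma 4.1(i), $0<V\le C$. Also $\omega\le4V\tau^{-6}$. We claim that for all $\lambda>0$,
$$\int\min(f_i^2,\lambda\omega)\le C\lambda^{5/6}V^{1/6}\tau^{-5}.\tag{15}$$

For $j\in\mathbb Z$, let $A_j=\{2^j\le f_i<2^{j+1}\}$, and discard the null sets. Since $v\le F\star U_i$, Lemma 4.2 with $\epsilon=2^j|A_j|$ gives
$$\int_{A_j}\omega\le4\sigma\sup_y\int_{A_j+y}U_i\le C\tau^{-6}(2^j|A_j|)^{-1/2}.$$
Write $\omega_0=\lambda V\tau^{-6}$ and $\omega_1=\lambda\tau^{-6}$. Using $\min(x,y)\le x^{1/3}y^{2/3}$,
$$\int_{A_j}\min(f_i^2,\lambda\omega)\le C\min\Big\{|A_j|\min(4^j,\omega_0),\frac{\omega_1}{\sqrt{2^j|A_j|}}\Big\}\le C\min(4^j,\omega_0)^{1/3}\,\omega_1^{2/3}\,2^{-j/3}.$$
These bounds decay geometrically on both sides of $2^j=\sqrt{\omega_0}$. Their sum is at most $C\omega_0^{1/6}\omega_1^{2/3}$, which is (15).

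*Step 4. Removal of the logarithm.* Apply Lemma 4.1(ii) with $x=\tau\sqrt H\ge1$. We have $x\sqrt{\hat p}=H^{-1/2}$ and $\sqrt{\hat p}\log(1/p_i)\le C\hat p^{1/4}\le CH^{-1/2}$. So, for a numerical $C_1$,
$$V\le C_1\{H^{-1/2}+M_i(x)^{-1/2}\},\qquad i=1,2.$$

Suppose first that $V\le2C_1H^{-1/2}$. As $I+\ell\le1+3\log H$, (14) and (15) bound the left side of (13) by $C(1+\log H)^{5/6}H^{-1/12}\tau^{-5}\le C\tau^{-5}$.

Otherwise, $M_i(x)\le4C_1^2V^{-2}$ for both values of $i$. Let $\lambda=4\log(e+1/V)$, so that $e^{-\lambda/2}\le V^2$. Where $\ell(y)>0$, we have $e^{\ell(y)}=\min(y^2,x^2)/\tau^2$. Since $\ell\le e^{\ell/2}$,
$$\int_{\{\ell>\lambda\}}\ell f_i\le e^{-\lambda/2}\,\frac{M_i(x)}{\tau^2}\le C\tau^{-2}.\tag{16}$$
In particular $I\le C\lambda$.

On $\{\ell\le\lambda\}$, we have $w^2\le C\lambda\omega$. By (15), this set contributes at most $C\lambda^{5/6}V^{1/6}\tau^{-5}\le C\tau^{-5}$ to (13). On $\{\ell>\lambda\}$, we have $w^2\le C\ell\tau^{-6}$, hence $\min(f_i^2,w^2)\le f_iw\le C\tau^{-3}\ell f_i$. By (16), this set also contributes at most $C\tau^{-5}$. This proves (13). $\square$

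**4.2. Proof of Proposition 2.2.** We work conditionally on $n_1$. Let $b_0=b(f)$, and fix $m,b\in\mathcal D$ with $b_0\le b\le m\le\hat n^2$ and $\tau\ge1$. The quantities $Z,s,a,D$ are those of the pair $(p,f)$, and $\widehat{\mathbb V}=\widehat{\mathbb V}(m,b)$. By Lemma 4.1(i), $W\le Cb_0/\sqrt{\hat p}$.

For each $x$, Lemma 4.3 applies to $Z(x)$. Hence $\mathbb E\|(|Z|-a)_+\|^2\le2\int se^{-\ell}$. We have
$$\int s=\frac m{n_1\hat p^2}=b\tau^{-5}H,$$
which equals $\widehat{\mathbb V}$ if $H\le1$.

If $H>1$, use $e^{-\ell(x)}\le H^{-1}+\min\{1,\tau^2/(bx)^2\}$ and $s\le2\sigma\{m^{-1}K_m^2\star f+W\}$. This gives
$$\int se^{-\ell}\le b\tau^{-5}+2\sigma\Big(1+\frac{4W\tau}b\Big)\le b\tau^{-5}+\frac{C\sigma\tau}{\sqrt{\hat p}}\le C\widehat{\mathbb V}.$$
In both cases, $\mathbb E\|(|Z|-a)_+\|\le C_2\widehat{\mathbb V}^{1/2}$ for a numerical $C_2\ge1$.

Let $y\ge C_2$ and $x=y\widehat{\mathbb V}^{1/2}$, and define
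$$S=\sup\Big\{\langle t,Z\rangle:\ \|t\|\le1,\ \int a|t|\le x\Big\}.$$
Then $S\le x+\|(|Z|-a)_+\|$, so $\mathbb ES\le2x$.

If $S\le5x$, homogeneity gives $\langle t,Z\rangle\le5x\|t\|+5\int a|t|$ for all $t\in\mathbb L^2$. Take $t=\mathrm{sign}(Z)(|Z|-5a)_+$. For this choice, $\|t\|=D$ and $\langle t,Z\rangle=D^2+5\int a|t|<\infty$. Thus $S\le5x$ implies $D\le5x$.

We now apply Lemma 5.3, the supremum being taken over a countable dense subset. We have
$$\langle t,Z\rangle=\frac1{n_1\hat p}\sum_{j:Y_j\ne0}\Big(t_m(Y_j)-\int t_mg\Big),\qquad\|t_m\|\le1,\quad\|t_m\|_\infty\le\sqrt m.$$
The summands are bounded by $\beta=2\sqrt m/(n_1\hat p)$, and the variance of the sum is at most
$$\frac{2}{n_1\hat p}\int t_m^2U\le\frac2{n_1\hat p}\big(\sqrt m\|f\|+W\big)\le\frac{C\sqrt{mb_0}}{n_1\hat p^{3/2}}=:\varsigma .$$
Since $\tau\ge1$, we have $\widehat{\mathbb V}\ge m/(n_1\hat p^{3/2})$. Therefore $x^2/\varsigma\ge cy^2\sqrt{m/b_0}$ and $x/\beta\ge y\sqrt{\hat n}/2\ge ym^{1/4}/2$. It follows that
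$$\mathbb P\big(D>5y\widehat{\mathbb V}^{1/2}\big)\le\exp\{-cy(m/b_0)^{1/4}\},\qquad y\ge C_2.$$
Set $\kappa_0=25C_2^2$. Integrating in $y$ gives, for $\kappa\ge\kappa_0$,
$$\mathbb E(D^2-\kappa\widehat{\mathbb V})_+\le C\widehat{\mathbb V}\exp\{-c(m/b_0)^{1/4}\}.$$

For $m=2^jb_0$ there are at most $j+1$ values of $b$. Each satisfies $\widehat{\mathbb V}(m,b)\le\widehat{\mathbb V}(m,m)=2^j\widehat{\mathbb V}(b_0,b_0)$. Since $\tau\ge1$, each also satisfies $\widehat{\mathbb V}(m,b)\le b\le2^jb_0$. Hence $\widehat{\mathbb V}(m,b)\le2^j\mathrm{pen}(f)$, and
$$\mathbb E\,\Gamma(p,f)\le C\,\mathrm{pen}(f)\sum_{j\ge0}(j+1)2^je^{-c2^{j/4}}\le C\,\mathrm{pen}(f).\qquad\square$$

**4.3. Proof of Theorem 2.1.** In this proof, $C$ may depend on $\kappa$.

*Step 1.* We show that any two candidates satisfy
$$X:=\|f_1-f_2\|^2\le C\{\mathrm{crit}(p_1,f_1)+\mathrm{crit}(p_2,f_2)\}.\tag{17}$$
Write $b_i=b(f_i)$ and $P_i=\mathrm{pen}(f_i)\le b_i$, and assume $b_1\ge b_2$. Then $X\le2b_1$, which settles the case $P_1=b_1$.

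Otherwise, let $m_1$ attain $P_1$. Let $m_2$ attain $P_2$, with $m_2=0$ if $P_2=b_2$. For $m=\max(m_1,m_2)$, we have $b_1\le m\le\hat n^2$ and $\|f_i-f_{i,m}\|^2\le P_i$. Moreover
$$b_1\le\max(1,2\|f_1\|^2)\le4(b_2+X),$$
so that
$$\widehat{\mathbb V}(m,b_1)\le P_1+(b_1/b_2)^{1/6}P_2\le P_1+CP_2+CX^{1/6}P_2^{5/6}.$$
If $\tau<1$ for the pair $(m,b_1)$, then $X\le2b_1\le2\widehat{\mathbb V}(m,b_1)$ by (4). If $\tau\ge1$, we apply Proposition 2.1, with $D^2_{m,b_1}(p_i,f_i)\le\kappa\widehat{\mathbb V}(m,b_1)+\Gamma(p_i,f_i)$. In both cases, Young's inequality absorbs the term $X^{1/6}P_2^{5/6}$, and (17) follows.

*Step 2.* Let $\bar n=npq$, $b_0=b(f)\in[B,2B]$ and
$$\Omega=\{p/2\le\hat p\le2p,\ q/2\le\hat q\le2q\}.$$
Chernoff's bounds give $\mathbb P(\Omega^c)\le4e^{-\bar n/8}$. We always have $\|\hat f\|^2\le\hat n^2$. Also $\hat n\le\min(n\hat p,n\hat q)$, and one of these two binomial variables has mean at most $2\bar n$. Hence $\mathbb E\hat n^4\le C(1+\bar n)^4$, and the Cauchy–Schwarz inequality gives
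$$\mathbb E\big(\|\hat f-f\|^2\mathbf 1_{\Omega^c}\big)\le CB/(1+\bar n).\tag{18}$$

On $\Omega\cap\{b_0\le\hat n^2\}$, the pair $(p,f)$ is a candidate. By (17), the definition of $\hat f$ and Proposition 2.2,
$$\mathbb E\big(\|\hat f-f\|^2\mid n_1\big)\le C\{\mathrm{pen}(f)+b_0(p/\hat p-1)^2\}.\tag{19}$$
The right side is at most $Cb_0$. On $\{b_0>\hat n^2\}$, we have $\|\hat f-f\|^2\le2b_0$. With (18), this proves $\mathbb E\|\hat f-f\|^2\le CB$.

*Step 3.* Fix $m\ge1$ and let $\mathcal R=\|f-f_m\|^2+\mathbb V(m,B)+B^2/\bar n$. By Step 2, we may assume $\mathcal R<B/128$. This has three consequences.

- We have $\bar n>128B$.
- Since $\mathbb V(m,B)<B$, we have $m\le B\bar n\le\bar n^2/128$.
- Since $\|f-f_m\|^2\ge\|f\|^2-m$ and $m\ge1$, we have $m\ge B/2$.

Let $m'\in\mathcal D\cap[4m,8m)$. On $\Omega$, we have $\hat n\ge\bar n/4$, so $b_0\le m'\le\hat n^2$ and
$$\mathrm{pen}(f)\le\|f-f_{m'}\|^2+\widehat{\mathbb V}(m',b_0)\le C\mathcal R.$$
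Finally, $\mathbb E[(p/\hat p-1)^2\mathbf 1_\Omega]\le4q/(np)\le4/\bar n$. Now (18) and (19) give $\mathbb E\|\hat f-f\|^2\le C\mathcal R$, which is (5). $\square$

**4.4. Proof of Theorem 3.1.** Here the constants may depend on $\alpha$ and $L$. Write $R=R_\alpha(n,\theta)$ and $m=R^{-1/(2\alpha)}\ge1$. Note that
$$\frac{(1+\theta)^3}{n\theta}=\frac1{nqp^2},\qquad\frac{(1+\theta)^{5/2}}{n\theta}=\frac1{nqp^{3/2}}.$$

*Upper bound.* On $\mathcal S(\alpha,L)$, we have $B\le\max(1,L)$ and $\|f-f_m\|^2\le Lm^{-2\alpha}=LR$. If $R=1$, use the bound $CB$. If $R<1$, then $\mathbb V(m,B)\le B^{1/6}R$ and $1/(npq)\le R$, and (5) applies.

*Lower bound.* For $\lambda\le1$, the map $f\mapsto\lambda f(\lambda\,\cdot)$ sends $\mathcal S(\alpha,L_0)$ into $\mathcal S(\alpha,\lambda L_0)$. It rescales the observations and multiplies squared distances by $\lambda$. It is therefore enough to treat one radius $L_0=L_0(\alpha)$. Set
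$$T=\min(R^{-1/5},p^{-1/2})\ge1,\qquad\varepsilon=\tfrac1{10}\sqrt{R/T},\qquad J=\lfloor mT\rfloor .$$
The definition of $R$ gives $nqp^2R^{1+1/(2\alpha)}\le1$ and $nqp^{3/2}R^{6/5+1/(2\alpha)}\le1$. Hence, whichever term defines $T$,
$$\varepsilon\le T^{-3}/10,\qquad\varepsilon^2Tm^{2\alpha}\le1,\qquad nqp^{3/2}\varepsilon^2/m\le1.\tag{20}$$

*Step 1. The hypotheses.* Let $\zeta$ be the fifth derivative of a nonzero smooth function supported in $(0,1)$, normalized by $\|\zeta\|_\infty=1$. Let $\varphi_T$ be the $\mathcal N(0,T^2)$ density and $\gamma(x)=\sqrt p/(\pi(1+px^2))$. For $\omega\in\{0,1\}^J$, define
$$h_\omega(x)=\Big(1-\frac1{2T^2}\Big)\varphi_1(x)+\frac{\varphi_T(x)}{2T^2}+\varepsilon\sum_{j=0}^{J-1}\omega_j\zeta(mx-j),\qquad f_\omega=\Big(1-\frac p2\Big)h_\omega+\frac p2\gamma .$$
The last sum is supported in $[0,T]$, where $\varphi_T/(2T^2)\ge T^{-3}/10\ge\varepsilon$. The moments of $\zeta$ of orders $0$ to $4$ vanish. So $h_\omega$ is a density with mean $0$ and variance at most $3/2$, and $h_\omega\ge\varphi_1/2$.

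Let $e_\omega$ be the last term of $h_\omega$ and $k=\lceil\alpha\rceil$. Its summands have disjoint supports, so $\|e_\omega^{(l)}\|^2\le C\varepsilon^2Tm^{2l}$ for $l\le k$. Since $(1+u^2)^\alpha\le m^{2\alpha}(1+u^2/m^2)^k$, (20) bounds the Sobolev norm of $e_\omega$. The Sobolev norms of $\varphi_T$ and $\gamma$ are bounded uniformly in $T\ge1$ and $p\le1$. Thus all the $f_\omega$ lie in some $\mathcal S(\alpha,L_0)$.

*Step 2. A lower bound on $g_\omega=g_{p,f_\omega}$.* Keeping the terms with exactly one Cauchy jump,
$$f_\omega^{\star k}\ge\frac{kp}2\,q^{k-1}\,\gamma\star h_\omega^{\star(k-1)}.$$
Let $k\le1/p$. Then $q^{k-1}\ge e^{-1}$. By Chebyshev's inequality, $h_\omega^{\star(k-1)}$ gives mass at least $1/2$ to $[-2p^{-1/2},2p^{-1/2}]$, so $\gamma\star h_\omega^{\star(k-1)}\ge c\gamma$. Therefore
$$g_\omega\ge c\,\gamma\sum_{k\le1/p}kp^2\ge c\,\gamma.\tag{21}$$

*Step 3. Neighboring hypotheses.* Let $\omega,\omega'$ differ only at the coordinate $j$. By (3), the Fourier transform of $g_\omega-g_{\omega'}$ is
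$$G(u)=\pm\Big(1-\frac p2\Big)\frac{p\varepsilon}m\,\frac{e^{iuj/m}\,\zeta^*(u/m)}{(1-qf_\omega^*(u))(1-qf_{\omega'}^*(u))}.$$
From $f_\omega\ge\varphi_1/4$ and (7), we get $|1-qf_\omega^*(u)|\ge c\{p+\min(u^2,1)\}$. The moments of $h_\omega$ and the formula $\gamma^*(u)=e^{-|u|/\sqrt p}$ give $|(f_\omega^*)'(u)|\le C\{\min(|u|,1)+\sqrt p\}$ for $u\ne0$. Hence $\sqrt p\,|(f^*_\omega)'|\le C|1-qf^*_\omega|$, and likewise for $\omega'$.

Since also $\sqrt p\,j/m\le\sqrt p\,T\le1$ and $m\ge1$, we obtain
$$|G(u)|+\sqrt p\,|G'(u)|\le\frac{Cp\varepsilon}m\,\Xi(u/m),\qquad\Xi(u)=\frac{|\zeta^*(u)|+|(\zeta^*)'(u)|}{\min(u^4,1)}.$$
The function $\Xi$ is square integrable, because $\zeta^*(u)$ is $u^5$ times a Schwartz function. The function $G$ is absolutely continuous, so (21) and Plancherel's identity give
$$\int\frac{(g_\omega-g_{\omega'})^2}{g_{\omega'}}\le\frac C{\sqrt p}\big(\|G\|^2+p\|G'\|^2\big)\le\frac{Cp^{3/2}\varepsilon^2}m .$$
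The two laws of $Y_1$ have the same atom $p$ at $0$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (20), the divergence between the two $n$-samples is at most $Cnqp^{3/2}\varepsilon^2/m\le C$.

*Step 4. Conclusion.* For any $\omega,\omega'$, the squared distance $\|f_\omega-f_{\omega'}\|^2$ is at least $c\varepsilon^2/m$ times their Hamming distance. Given an estimator $\tilde f$, let $f_{\tilde\omega}$ be a nearest hypothesis, so that $\|f_{\tilde\omega}-f_\omega\|\le2\|\tilde f-f_\omega\|$. Lemma 5.4 gives
$$\max_\omega\mathbb E_\omega\|\tilde f-f_\omega\|^2\ge cJ\varepsilon^2/m\ge cT\varepsilon^2\ge cR.\qquad\square$$

**4.5. Proof of Proposition 3.1.** We have $\mathbb E(\sqrt n\,\hat p)=\sqrt n\,p\to0$. So $\eta_n=(\hat p+\sqrt n\,\hat p/k)/\hat q$ tends to $0$ in probability. For all $m$ and $u$, either $\check f_m^*(u)=0$ or
$$|\check f_m^*(u)-1|=|\hat p-\hat p/\hat\phi(u)|/\hat q\le\eta_n .$$
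Hence
$$2\pi\inf_m\|\check f_m-f\|^2\ge\int\big(\min\{|f^*|,|1-f^*|\}-\eta_n\big)_+^2 .$$
The right side tends in probability to $\int\min\{|f^*|,|1-f^*|\}^2$. This limit is positive, since $f^*$ is continuous, equals $1$ at $0$ and vanishes at infinity. $\square$

## 5. APPENDIX

The following published results are used above.

**Lemma 5.1** (Raikov (1939)). *If $A,A'$ are nonempty compact subsets of the circle $\mathbb R/\varrho\mathbb Z$, whose total measure is $\varrho$, then $|A+A'|\ge\min(|A|+|A'|,\varrho)$.*

**Lemma 5.2** (Rogozin (1987); in this form, Rudelson and Vershynin (2015), Theorem 4.1). *If $X_1,\dots,X_j$ are independent and have densities bounded by $K$, then $X_1+\dots+X_j$ has a density bounded by $CK/\sqrt j$.*

**Lemma 5.3** (Talagrand's inequality; Klein and Rio (2005), Theorem 1.1). *Let $X_1,\dots,X_n$ be i.i.d. and let $\mathcal F$ be a countable class of measurable functions $t$ with $\mathbb Et(X_1)=0$, $|t|\le\beta$ and $n\mathrm{Var}\,t(X_1)\le\varsigma$. Let $S=\sup_{t\in\mathcal F}\sum_jt(X_j)$. Then, for all $y>0$,*
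$$\mathbb P(S\ge\mathbb ES+y)\le\exp\Big(-\frac{y^2}{2\varsigma+4\beta\,\mathbb ES+3\beta y}\Big).$$

**Lemma 5.4** (Assouad's lemma; Tsybakov (2009), Theorem 2.12). *Let $(P_\omega)_{\omega\in\{0,1\}^J}$ be probability measures. Assume that the Kullback–Leibler divergence between $P_\omega$ and $P_{\omega'}$ is at most $K$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator $\tilde\omega$ satisfies*
$$\max_\omega\mathbb E_\omega\sum_j\mathbf 1_{\tilde\omega_j\ne\omega_j}\ge Je^{-K}/4.$$
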